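\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Partial annealing at extensive replica number orthogonalizes\\ Hopfield patterns and reaches zero-temperature capacity one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the partially annealed Hopfield model, $P\sim\alpha N$ binary patterns are drawn with weight $Z^n$, where $Z$ is the partition function of the $N$ neurons. Replica calculations going back to Dotsenko, Franz and M\'ezard suggest that a negative $n$ orthogonalizes the patterns and raises the zero-temperature capacity to $\alpha_c=1$. We prove this scenario for parallel retrieval from randomly corrupted cues, and show that it needs $|n|$ to be at least of order $N$.

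If $n\le0$ and $|n|=o(N)$, the pattern correlations keep their Marchenko--Pastur spectrum, and over any fixed number of steps a typical pattern is recalled as in the quenched model. If $\alpha<1$ and $n\le-e^{4\beta}N$, then, as $N\to\infty$ and afterwards the inverse temperature $\beta\to\infty$, the patterns become orthogonal and the recall curve of every pattern converges to that of the pseudo-inverse network. This curve tends to perfect recall whenever the fraction of errors in the cue is below a positive constant depending on $\alpha$. If $\alpha\ge1$ and $n/N\to-\infty$, a typical pattern is forgotten in one step at every positive temperature.
\end{abstract}

\noindent\textbf{Keywords:} Partial annealing, Hopfield model, Pseudo-inverse rule, Hadamard matrices, State evolution

\section{Introduction}

The Hopfield network \cite{Hopfield} stores patterns through Hebb's rule. For independent random patterns, interference limits the load to about $0.14$ patterns per neuron, according to the replica theory of \cite{AGS}. The pseudo-inverse rule \cite{PGD,KS} removes the interference by changing the couplings, and works up to one pattern per neuron. Another possibility is to keep Hebb's rule and let the patterns move.

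\par\medskip
\emph{Partial annealing} \cite{PCS,DFM,FD} describes such a motion. The patterns are slow variables whose energy is the free energy of the neurons. Their equilibrium law is proportional to $Z^n$, where $n$ is the ratio of the fast and slow temperatures. Dotsenko, Franz and M\'ezard \cite{DFM} proposed that $n<0$ drives the patterns towards orthogonality and increases the capacity. Albanese, Alessandrelli, Barra, Franz and Ricci-Tersenghi \cite{AABFR} recently rederived their equations by interpolation, assuming replica symmetry. They obtained $\alpha_c=1$ at zero temperature, and compared a mean-field pattern dynamics numerically with the pseudo-inverse rule.

To our knowledge, neither the orthogonalization nor the gain in capacity has been proved. The recent solutions of the Hopfield model \cite{Ali,BD,CCM} concern its quenched free energy. Results on spin glasses give reason for caution. In the Sherrington--Kirkpatrick model without field, a fixed $n<0$ does not change the free energy \cite{Tal,Jag,Chen}. Lowering the free energy extensively is predicted to have probability $e^{-\Theta(N^2)}$ \cite{PR}; see \cite{HS} for rigorous results on spherical ground states. These works do not describe the rare samples selected by the weight $Z^n$, and retrieval is a property of those samples.

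\par\medskip
We show that the proposed scenario is true, on a different scale of $n$. When $|n|=o(N)$, and in particular for every fixed $n<0$, the pattern ensemble does not decorrelate and the finite-time recall of a typical pattern does not improve. When $|n|$ is a large multiple of $N$ and the temperature tends to zero, the Hebbian network acquires the retrieval dynamics of the pseudo-inverse network at every load $\alpha<1$. At loads $\alpha\ge1$, annealing with $n/N\to-\infty$ erases the memory.

The main difficulty is that, for extensive $|n|$, the weight $Z^n$ concentrates on nearly orthogonal sign matrices, and no usable description of a typical such matrix is available. Orthogonality alone does not give error correction: the couplings could split the network into blocks of bounded size. We therefore prove retrieval for \emph{every} pattern matrix that nearly minimizes $Z$, in three steps.
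\begin{enumerate}
\item We construct binary patterns whose partition function obeys the bound expected for a randomly rotated projector.
\item Comparing this bound with a lower bound, at second order in the density of thermal spin flips, we show that every near-minimizer has delocalized couplings close to a projector.
\item We show that all such couplings have the same limiting dynamics.
\end{enumerate}

The comparison of structured orthogonal matrices with random ones goes back to Marinari, Parisi and Ritort \cite{MPR}, and our construction uses the thermalization mechanism of Kac's collision model \cite{Kac}. The third step belongs to the theory of state evolution. We use the orthogonalized iteration of \cite{MaPing,RSF,DSL}, whose universality for structured matrices is studied in \cite{DLS,DSL,WZF,GJKP}. The results of \cite{DLS,GJKP} for such matrices assume entries of size $N^{-1/2+o(1)}$. Near-minimality gives much less, so we prove a version that only needs the sum of the fourth powers of the entries to be $o(N)$. It relies on the Gaussian covariance form of Stein's method, as in \cite{Chatterjee}.

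\par\medskip
Sec.~\ref{sec:gen} defines the model and states the results. Sec.~\ref{sec:weak} treats $|n|=o(N)$. Secs.~\ref{sec:free} and~\ref{sec:dyn} treat the statics and the dynamics for extensive $|n|$ and $\alpha<1$, and Sec.~\ref{sec:sat} treats $\alpha\ge1$. Two computations are left to the appendix.

\section{Generalities}\label{sec:gen}

The patterns $\xi^1,\dots,\xi^P$ are the rows of a matrix $\xi\in\{-1,1\}^{P\times N}$, and $\alpha_N=P/N\to\alpha\in(0,\infty)$. The Hebbian matrix, the correlation matrix and the partition function are
\[
J=\frac1N\xi^{T}\xi,\qquad C=\frac1N\xi\xi^{T},\qquad
Z(\xi)=\sum_{\sigma\in\{-1,1\}^N}e^{\beta\sigma^TJ\sigma/2}.
\]
The partially annealed law of the patterns and its free energy are
\begin{equation}
\PP_n(\xi)=\frac{Z(\xi)^n}{\sum_{\xi'}Z(\xi')^n},\qquad
f_{n,N}(\beta)=-\frac1{\beta nN}\log\E_0Z^n .
\end{equation}
Thus $\PP_0$ is the quenched law of independent Rademacher entries. We allow $n$ to depend on $N$.

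\paragraph{Retrieval.}
During recall the patterns are frozen and the neurons follow the parallel heat-bath dynamics. The self-couplings $J_{ii}=\alpha_N$ play no role in the Gibbs measure and are removed. With $A=J-\alpha_NI$, the recall of pattern $\mu$ is
\begin{equation}\label{eq:dyn}
\sigma^\mu_i(0)=\eta^\mu_i\xi^\mu_i,\qquad
\sigma^\mu_i(t+1)=\sgn\big((A\sigma^\mu(t))_i+\beta^{-1}\zeta^\mu_i(t)\big).
\end{equation}
The $\eta_i^\mu$ are signs of mean $m_0\in(0,1]$, and $\PP(\zeta_i^\mu(t)\le x)=(1+\tanh x)/2$. These variables are independent of each other and of $\xi$, and $\langle\cdot\rangle$ denotes the average over them. The Mattis magnetization is $m^\mu(t)=\xi^\mu\cdot\sigma^\mu(t)/N$.

The \emph{pseudo-inverse network} has $\xi\sim\PP_0$ and the same dynamics, with $A$ replaced by the off-diagonal part of the orthogonal projector onto the span of the patterns.

\paragraph{The limiting recall curve.}
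Let $\alpha,m_0\in(0,1)$ and $\gamma=\sqrt{\alpha(1-\alpha)}$. Let $G_0,G_1,\dots$ be independent standard Gaussian variables, and choose $a$ with $\E\sgn(G_0+a)=m_0$. Put $\phi=\sgn$ and $X_0=\phi(G_0+a)$.

Suppose that $X_s$ has been defined as a function of $G_0,\dots,G_s$ for $s\le t$. Gram--Schmidt in $L^2$ turns $1,X_0,G_1,X_1,\dots,G_t,X_t$ into an orthonormal family $1,F_0,G_1,F_1,\dots,G_t,F_t$. It leaves each $G_s$ unchanged, since $G_s$ is independent of the preceding terms. Expand
\begin{equation}\label{eq:X}
X_t=\bar m_t+\sum_{s=0}^tb_{ts}F_s+\sum_{s=1}^tc_{ts}G_s,
\end{equation}
and set $X_{t+1}=\phi(H_t)$, where
\begin{equation}\label{eq:H}
H_t=(1-\alpha)\bar m_t+\gamma\sum_{s=0}^tb_{ts}G_{s+1}
+\sum_{s=1}^tc_{ts}\big(\gamma F_{s-1}+(1-2\alpha)G_s\big).
\end{equation}
The procedure never degenerates. Indeed $b_{00}>0$. If $b_{tt}>0$, then given $G_0,\dots,G_t$ the variable $X_{t+1}$ is a bounded nonconstant function of $G_{t+1}$. Such a function is not affine, so $b_{t+1,t+1}>0$. In particular $H_t$ has no atoms. The recall curve is $\bar m_t=\E X_t$. It starts with
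\[
\bar m_0=m_0,\qquad \bar m_1=\operatorname{erf}\Big(m_0\sqrt{\tfrac{1-\alpha}{2\alpha(1-m_0^2)}}\Big).
\]

\paragraph{Results.}
We begin with replica numbers that are small compared with $N$.

\begin{theorem}\label{thm:weak}
Fix $\alpha,\beta>0$ and $m_0\in(0,1]$, and let $n\le0$ with $n/N\to0$. There is a coupling of $\xi\sim\PP_n$ and $\xi'\sim\PP_0$ under which the expected number of differing entries is $o(N^2)$. In particular, the spectral distribution of $C$ converges in probability to the Marchenko--Pastur law. If the two networks use the same $\eta$ and $\zeta$, then for every fixed $t$
\[
\lim_{N\to\infty}\frac1P\sum_{\mu=1}^P\E\big\langle|m^\mu(t;\xi)-m^\mu(t;\xi')|\big\rangle=0 .
\]
\end{theorem}

For $\alpha<1$, let $h(m)$ be the entropy of a sign of mean $m$, and define
\begin{gather*}
\mathcal S_\alpha(x)=\frac12\min_{0<w<1}\Big\{xw+(1-\alpha)\log\frac{1-\alpha}{w}+\alpha\log\frac{\alpha}{1-w}\Big\},\\
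\Psi(\alpha,\beta)=\max_{0\le m\le1}\big\{h(m)-\mathcal S_\alpha\big(\beta(1-m^2)\big)\big\},
\qquad p=e^{-2\beta(1-\alpha)}.
\end{gather*}
The number $p$ is the Boltzmann weight of one spin flip when the patterns are orthogonal.

\begin{theorem}\label{thm:free}
Let $0<\alpha<1$.

\emph{(i)} For every $\beta>0$, $\ \limsup_N\frac1N\min_\xi\log Z(\xi)\le\frac\beta2+\Psi(\alpha,\beta)$.

\emph{(ii)} There are $K,\beta_0$ depending only on $\alpha$ such that, for $\beta\ge\beta_0$ and $n\le-e^{4\beta}N$,
\[
\limsup_{N\to\infty}\Big|-\beta f_{n,N}(\beta)-\frac\beta2-p\Big|\le K\beta^2p^2,
\]
and, with $\PP_n$-probability tending to one,
\[
\frac1P\sum_{\mu\ne\nu}C_{\mu\nu}^2\le K\beta p^2,\qquad
\max_\mu\sum_{\nu:\nu\ne\mu}C_{\mu\nu}^2\le p .
\]
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{thm:ret}
Let $\alpha,m_0\in(0,1)$.

\emph{(i)} For every fixed $t$, the partially annealed Hebbian network satisfies
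\[
\lim_{\beta\to\infty}\ \limsup_{N\to\infty}\ \sup_{n\le-e^{4\beta}N}\
\E_n\max_{\mu\le P}\big\langle|m^\mu(t)-\bar m_t|\big\rangle=0 .
\]

\emph{(ii)} For every fixed $t$, the pseudo-inverse network satisfies
\[
\lim_{\beta\to\infty}\limsup_{N\to\infty}\E_0\max_{\mu\le P}\big\langle|m^\mu(t)-\bar m_t|\big\rangle=0 .
\]

\emph{(iii)} There is an absolute constant $c>0$ such that $\bar m_t\to1$ as $t\to\infty$ whenever $1-m_0\le c(1-\alpha)^4$.
\end{theorem}

\begin{theorem}\label{thm:sat}
Fix $\alpha\ge1$, $\beta>0$ and $m_0\in(0,1]$, and let $n/N\to-\infty$. Then $-\beta f_{n,N}(\beta)\to\log2+\alpha\beta/2$, and $\frac1P\sum_\mu\E_n\langle|m^\mu(t)|\rangle\to0$ for every fixed $t\ge1$.
\end{theorem}

Thus, for $n/N\to-\infty$ and with the limits taken in the order $N$, $\beta$, $t$, the network corrects a positive fraction of random errors if and only if $\alpha<1$. This is the sense in which $\alpha_c=1$.

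\begin{remark}[Finite replica numbers]
For $|n|=o(N)$, perfect recall of typical patterns fails at every load $\alpha>0$. By Theorem~\ref{thm:weak} it suffices to see this under $\PP_0$. There $A$ has bounded operator norm, and $\xi_i^\mu(A\xi^\mu)_i$ is asymptotically Gaussian with mean $1$ and variance $\alpha$. A state with a fraction $\delta$ of errors is therefore followed by one with a fraction at least $c(\alpha)-O(\delta)$, with $c(\alpha)>0$, at every temperature.

Theorem~\ref{thm:weak} allows $o(P)$ patterns to behave differently. The replica symmetric ansatz of \cite{DFM,AABFR} singles out one pattern, and we interpret it as describing the decorrelation of that pattern alone. We neither prove nor use this interpretation.
\end{remark}

\paragraph{Notation.}
We write $|x|$ and $\|x\|_1$ for the Euclidean and $\ell^1$ norms, and $x_S$ for $x$ with the coordinates outside $S$ set to zero. For matrices, $\|M\|$ and $\|M\|_F$ are the operator and Frobenius norms, $\|M\|_4^4=\sum_{i,j}M_{ij}^4$, and $\circ$ is the entrywise product. Constants $K$ do not depend on $N$ and may change from line to line. Put
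\[
\|x\|_J=\sqrt{x^TJx},\qquad Q(S)=\max_{x\in[-1,1]^N}\|x_S\|_J^2,\qquad Q=Q(\{1,\dots,N\}).
\]
By convexity the maximum is attained at a sign vector. Together with Cauchy--Schwarz, this gives
\begin{equation}\label{eq:basic}
e^{\beta Q/2}\le Z\le2^Ne^{\beta Q/2},\qquad \|Jx\|_1\le\sqrt Q\,\|x\|_J .
\end{equation}

We use two standard facts. A $P\times N$ matrix with i.i.d.\ bounded centered entries of variance $s^2$ has norm $(1+\sqrt\alpha+o(1))s\sqrt N$ in probability \cite{BS}. Hadamard matrices exist in all orders $2^j12^k$, so the ratio of consecutive Hadamard orders tends to one.

\section{Sublinear replica numbers}\label{sec:weak}

Call a sequence of pattern matrices, possibly random, \emph{tame} if $Q\le KN$ with high probability and $\max_{|S|\le\theta N}Q(S)/N\to0$ in probability as $N\to\infty$ and then $\theta\to0$.

\begin{lemma}\label{lem:tame}
A tame sequence has the following properties.

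\emph{(a)} With high probability $\|Ax\|_1\le KN$ on $[-2,2]^N$. The supremum of $\|Ax\|_1/N$ over $x\in[-2,2]^N$ with $\|x\|_1\le\theta N$ tends to zero in probability as $N\to\infty$ and then $\theta\to0$.

\emph{(b)} For each $\theta>0$, with high probability there is a set $S$ with $|S|\le\theta N$ and $\|J_{S^cS^c}\|\le K/\theta$.
\end{lemma}

\begin{proof}
If $\|x\|_1\le\theta^2N$, the set $S=\{i:|x_i|>\theta\}$ has size at most $\theta N$, and $\|x\|_J\le2\sqrt{Q(S)}+\theta\sqrt Q$. So (a) follows from \eqref{eq:basic}.

Nesterov's theorem \cite{Nesterov} states that, for $J\succeq0$, the maximum of $\tr JX$ over $X\succeq0$ with unit diagonal is at most $\frac\pi2Q$. By semidefinite duality there is a diagonal $\Lambda\succeq J$ with $\tr\Lambda\le2Q$. The set $S=\{i:\Lambda_{ii}>2Q/(\theta N)\}$ proves (b).
\end{proof}

\begin{lemma}\label{lem:Pn}
For fixed $\beta>0$ and any sequence $n\le0$, the sequence $\xi\sim\PP_n$ is tame.
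\end{lemma}

\begin{proof}
For a sign vector $x$ on $S$ we have $\E_0\exp\big((\xi^\mu\cdot x)^2/(4|S|)\big)\le\sqrt2$. Hence
\begin{equation}\label{eq:tail}
\PP_0\big(Q(S)\ge u\big)\le2^{|S|+P/2}e^{-uN/(4|S|)} .
\end{equation}
Since $Z^n$ is nonincreasing in $Z$, we have $\PP_n(Z>z)\le\PP_0(Z>z)$. With \eqref{eq:basic} this gives $Q\le KN$ with high $\PP_n$-probability.

Fix $S$ of size $\lfloor\theta N\rfloor$. Condition on the columns outside $S$, and assume $Q(S^c)\le KN$. Let $Z'=\sum_\tau e^{\beta\|\tau\|_J^2/2}$, where $\tau$ runs over sign vectors on $S^c$. The parallelogram identity and Cauchy--Schwarz give
\[
e^{\beta Q(S)/2}\le Z/Z'\le2^{|S|}\exp\big(\beta Q(S)/2+\beta\sqrt{KNQ(S)}\big).
\]
By \eqref{eq:tail}, the event $E_1=\{Q(S)\le K|S|\}$ has $\PP_0$-probability at least $1/2$. On $E_1$ we have $Z/Z'\le e^{\beta K_1\sqrt\theta N/2}$, with $K_1=K_1(\alpha,\beta)$. On $E_2=\{Q(S)\ge K_1\sqrt\theta N\}$ the opposite inequality holds. Both events depend only on the columns in $S$. The conditional $\PP_n$-probability of $E_2$ is therefore at most
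\[
\PP_0(E_2)/\PP_0(E_1)\le2^{1+N+P/2}e^{-K_1N/(4\sqrt\theta)} .
\]
For small $\theta$ we can sum over all $S$. Since $Q(S)$ is increasing in $S$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\emph{The coupling.} By $Z\ge1$, Jensen's inequality and \eqref{eq:tail}, the relative entropy satisfies
\[
D(\PP_n\|\PP_0)=n\E_n\log Z-\log\E_0Z^n\le|n|\,\E_0\log Z=o(N^2).
\]
Marton's inequality \cite{Marton} provides a coupling with expected Hamming distance at most $\sqrt{NP\,D(\PP_n\|\PP_0)/2}$. Thus $\E\|\xi-\xi'\|_F^2=o(N^2)$. The spectral statement follows from the Hoffman--Wielandt inequality for singular values. Primes will denote objects built from $\xi'$.

\emph{A smooth reference dynamics.} Write $\xi'=\sgn W$, with $W$ a standard Gaussian matrix, and fix $k\ge1$. Let $\tilde\xi$ be the Euclidean projection of $\tanh(kW)$ onto the convex set of matrices of operator norm at most $(2+\sqrt\alpha)\sqrt N$. Put $\tilde A=\tilde\xi^T\tilde\xi/N-\alpha_NI$ and
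\[
x^\mu(0)=\eta^\mu\circ\tanh(kW^\mu),\qquad
x^\mu(t+1)=\tanh\big(k(\tilde Ax^\mu(t)+\beta^{-1}\zeta^\mu(t))\big).
\]
Call a quantity \emph{small} if it tends to zero in probability as $N\to\infty$ and then $k\to\infty$. The norm bound for i.i.d.\ matrices shows that $\|\tilde A-A'\|$ is small.

Fix $t$ and write $x^\mu=x^\mu(t)$. For $|x|\le\sqrt N$, the map $W\mapsto\tilde Ax$ is $K$-Lipschitz. By induction, given $\eta$, each $x^\mu$ is a Lipschitz function of $(W,\zeta)$ with a constant independent of $N$. For $\mu\ne\nu$, changing the sign of $(W^\nu,\zeta^\nu)$ changes the sign of $x^\nu$ and preserves $x^\mu$. So $x^\mu\cdot x^\nu$ has mean zero given $\eta$. The Poincar\'e inequality for products of Gaussian and logistic laws gives $\E(x^\mu\cdot x^\nu)^2=O(N)$. Consequently $\Sigma=\frac1P\sum_\mu x^\mu(x^\mu)^T$ satisfies $\E\|\Sigma\|_F^2=O(N)$.

We claim that, for fixed $k$,
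\begin{equation}\label{eq:AA}
\frac1{PN}\sum_\mu\|(A-A')x^\mu\|_1\to0\quad\text{in probability.}
\end{equation}
Take $S$ from Lemma~\ref{lem:tame}(b) and let $M=(J-J')_{S^cS^c}$. Both $\xi$ and $\xi'$, restricted to the columns in $S^c$, have norm $O(\sqrt N)$. So $\|M\|=O(1)$ and $\|M\|_F=o(\sqrt N)$ in probability, and
\[
\frac1P\sum_\mu|Mx^\mu_{S^c}|^2\le\|M\|\,\|M\|_F\|\Sigma\|_F=o(N).
\]
The columns in $S$ contribute at most $\max_{y\in[-1,1]^N}\|(A-A')y_S\|_1$ to $\|(A-A')x^\mu\|_1$. By symmetry of $A-A'$, so do the rows in $S$. Lemmas~\ref{lem:tame}(a) and~\ref{lem:Pn} now give \eqref{eq:AA} as $\theta\to0$.

\emph{Comparison.} We show by induction that $\frac1{PN}\sum_\mu\|\sigma^\mu(t)-x^\mu(t)\|_1$ is small. This holds at $t=0$. At time $t$, write
\[
A\sigma^\mu-\tilde Ax^\mu=A(\sigma^\mu-x^\mu)+(A-A')x^\mu+(A'-\tilde A)x^\mu .
\]
Each term is small in the norm $\frac1{PN}\sum_\mu\|\cdot\|_1$, by Lemma~\ref{lem:tame}(a), by \eqref{eq:AA} and by the bound on $\|\tilde A-A'\|$, respectively. The fresh noise $\zeta/\beta$ has density at most $\beta/2$, so
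\[
\E_\zeta\big|\sgn(u+\zeta/\beta)-\tanh(k(u'+\zeta/\beta))\big|\le\min(2,\beta|u-u'|)+\beta/k .
\]
This completes the induction. The same argument applies to the network built from $\xi'$. The two trajectories are thus close to each other, and so are their magnetizations.
\end{proof}

\section{Extensive replica numbers: free energy and orthogonalization}\label{sec:free}

Let $\mathcal F_N=\min_\xi\log Z(\xi)$. There are only $2^{NP}$ pattern matrices, so for $n<0$
\begin{equation}\label{eq:min}
\mathcal F_N\le-\beta Nf_{n,N}\le\mathcal F_N+\frac{NP}{|n|},\qquad
\PP_n\Big(\log Z>\mathcal F_N+\frac{NP}{|n|}\Big)\le(2/e)^{NP}.
\end{equation}
From now on this is all we use about $\PP_n$. In this section and the next, $\alpha<1$.

\subsection{Binary patterns with a small partition function}

We need a subspace that is random enough for a first moment bound, and that is essentially spanned by orthogonal sign vectors. Fix $\eps>0$ with $\alpha+3\eps<1$. We write $o_\eps(1)$ for a quantity that vanishes as $N\to\infty$ and then $\eps\to0$.

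Let $N$ be even, and let $U$ be block diagonal with $N/2$ blocks $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. With independent uniform signed permutation matrices $\pi_1,\pi_2,\dots$, put
\[
R_\ell=U\pi_\ell\cdots U\pi_1,\qquad R_0=I .
\]

\paragraph{Thermalization.}
Let $\mathcal K$ be the weakly compact set of symmetric probability measures on $\R$ with second moment at most one. For $\nu\in\mathcal K$, let $q_\nu$ be the quantile function of $|X|$, where $X\sim\nu$. Let $q_G$ be this function for the standard Gaussian law. Define
\[
\mathcal O=\Big\{\nu\in\mathcal K:\ \int_0^{1-\eps}(q_\nu-\sqrt v\,q_G)^2<\eps\ \text{ for some }v\in[0,1]\Big\}.
\]
This set contains the Gaussian laws in $\mathcal K$, including the point mass at zero. It is open, because weak convergence implies almost everywhere convergence of quantiles, and $q_\nu\le\eps^{-1/2}$ on $(0,1-\eps)$. For $|y|^2=N$, let $\nu_y\in\mathcal K$ be the symmetrized empirical law of the coordinates of $y$. Call $y$ \emph{thermal} if $\nu_y\in\mathcal O$.

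\begin{lemma}\label{lem:therm}
There is $L=L(\eps)$ such that, for all large even $N$ and all $y$ with $|y|^2=N$, the probability that none of $R_0y,\dots,R_{L-1}y$ is thermal is at most $4^{-N}$.
\end{lemma}

\begin{proof}
Let $\mathcal T\nu$ be the law of $(X+X')/\sqrt2$ for independent $X,X'\sim\nu$. The map $\mathcal T$ is continuous on $\mathcal K$, and by the central limit theorem each of its orbits meets $\mathcal O$. Metrize $\mathcal K$ by $\mathsf d(\nu,\nu')=\sum_j2^{-j}|\int\psi_j\,d(\nu-\nu')|$, with suitable even continuous functions $|\psi_j|\le1$.

There are $L_0$ and $\theta>0$ such that every sequence $\nu_0,\dots,\nu_{L_0}$ in $\mathcal K$ with $\mathsf d(\nu_{\ell+1},\mathcal T\nu_\ell)\le\theta$ for all $\ell$ meets $\mathcal O$. Otherwise a diagonal limit with $L_0\to\infty$ and $\theta\to0$ would give an orbit in the compact set $\mathcal K\setminus\mathcal O$.

The variable $\int\psi_j\,d\nu_{U\pi y}$ has mean $\int\psi_j\,d\mathcal T\nu_y+O(1/N)$. It changes by $O(1/N)$ under a transposition or a sign change in $\pi$. Azuma's inequality for finitely many $j$ gives
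\[
\PP\big(\mathsf d(\nu_{U\pi y},\mathcal T\nu_y)>\theta\big)\le e^{-cN}
\]
for large $N$, uniformly in $y$, with $c=c(\theta)>0$. Hence, conditionally on the past, a window of $L_0$ steps avoids $\mathcal O$ with probability at most $L_0e^{-cN}$. Take $\lceil2/c\rceil$ consecutive windows.
\end{proof}

\paragraph{First moment.}
Put $d=\lfloor(\alpha+2\eps)N\rfloor$. For a deterministic orthogonal matrix $O$, let $V$ be the span of the first $d$ rows of $R_LO$.

\begin{lemma}\label{lem:moment}
With probability tending to one,
\[
\frac1N\log\sum_\sigma e^{-\beta\dist(\sigma,V)^2/2}\le\Psi(\alpha,\beta)+o_\eps(1).
\]
\end{lemma}

\begin{proof}
With probability at least $1-2^{-N}$, every sign vector $\sigma$ has an $\ell<L$ for which $y=R_\ell O\sigma$ is thermal. By Markov's inequality, it suffices to bound the expected contribution of these $\sigma$ for each fixed $\ell$. Condition on all the permutations except $\pi=\pi_{\ell+1}$. Then $y$ is fixed, and $\dist(\sigma,V)=\dist(\pi y,V')$ for a fixed subspace $V'$ of dimension $d$.

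Let $y$ be thermal with parameter $v$, and let $S$ index its $\lceil\eps N\rceil$ largest coordinates in absolute value. Let $u$ be uniform on the sphere of radius $\sqrt N$, independently of $\pi$. Let $u^*$ be the signed rearrangement of $u$ with the same signs and the same order of absolute values as $y$. The sorted absolute values of $u$ converge to $q_G$ in $L^2(0,1)$, in probability. So, with probability at least $1/2$,
\begin{equation}\label{eq:close}
|y_{S^c}-\sqrt v\,u^*|\le o_\eps(1)\sqrt N .
\end{equation}
Write $\R^{S'}$ for the coordinate subspace of a set $S'$, and $\pi S$ for the image of $S$ under $\pi$. On the event \eqref{eq:close},
\[
\dist(\pi y,V')^2\ge\dist(\pi y_{S^c},V'+\R^{\pi S})^2\ge v\,\dist(\pi u^*,V'+\R^{\pi S})^2-o_\eps(1)N .
\]
The vector $\pi u^*$ is uniform on the sphere. Summing over the $e^{o_\eps(1)N}$ possible values $S'$ of $\pi S$, we obtain
\begin{equation}\label{eq:one}
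\E_\pi e^{-\beta\dist(\pi y,V')^2/2}\le e^{o_\eps(1)N}\max_{S'}\E e^{-\beta v\dist(u,V'+\R^{S'})^2/2}
\le e^{N(-\mathcal S_\alpha(\beta v)+o_\eps(1))}.
\end{equation}
For the last step, enlarge $V'+\R^{S'}$ to dimension $d'=d+\lceil\eps N\rceil$. The squared distance divided by $N$ then has the law $\mathrm{Beta}((N-d')/2,d'/2)$. Laplace's method gives the exponent $-\mathcal S_{\alpha+3\eps}(\beta v)$, uniformly in $v$, and $\mathcal S$ is jointly continuous.

It remains to count the $\sigma$ with parameter near $v$. Put $m=\sqrt{1-v}$. By \eqref{eq:close}, $|y_S|\ge(m-o_\eps(1))\sqrt N$. The unit vectors with at most $\lceil\eps N\rceil$ nonzero coordinates have an $\eps$-net of size $e^{o_\eps(1)N}$. Hence $\sigma\cdot z\ge(m-o_\eps(1))\sqrt N$ for some $z$ in the image of this net under $(R_\ell O)^T$. For any unit vector $z$ and $m'\in[0,1]$, concavity of $x\mapsto\log\cosh\sqrt x$ gives
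\[
\#\{\sigma:\sigma\cdot z\ge m'\sqrt N\}\le\inf_{\lambda\ge0}e^{-\lambda m'N}\prod_i2\cosh(\lambda\sqrt Nz_i)\le e^{Nh(m')} .
\]
So at most $e^{N(h(m)+o_\eps(1))}$ configurations have parameter within $\eps$ of $v$. Multiply by \eqref{eq:one} and sum over an $\eps$-grid of values of $v$.
\end{proof}

\paragraph{A binary basis.}
We now choose $O$ so that $V$ contains $P$ orthogonal sign vectors.

\begin{proof}[Proof of Theorem~\ref{thm:free}(i)]
Let $r=2^L$, and let $k$ be a power of two with $r/k\le\eps$. Suppose first that $N=rkM$, where $M$ is a Hadamard order. Divide the sites into $rk$ blocks of size $M$. Let $O$ be block diagonal, with a Hadamard matrix divided by $\sqrt M$ on each block.

Expanding the product $R_L$ writes each of its rows as a sum of $r$ coordinate vectors with coefficients $\pm r^{-1/2}$. Call the row \emph{proper} if these $r$ sites lie in distinct blocks, and call this set of blocks its \emph{type}. The corresponding row of $R_LO$ has entries $\pm(rM)^{-1/2}$ on the blocks of its type and vanishes elsewhere.

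Take two rows that are not in the same $2\times2$ block of $U$. At each of the $L$ stages of the expansion, a collision among their boundedly many sites has probability $O(1/N)$. Without collisions, $\pi_1$ sends the $2r$ sites to uniformly random distinct positions. By Chebyshev's inequality, each type occurs $d\,r!/(rk)^r+o(N)$ times among the first $d$ rows, with high probability. The fraction of proper rows is at least $1-r/k-o(1)$.

Every type belongs to the same number of partitions of the $rk$ blocks into $k$ types. Using each partition equally often, we can arrange all but $o(N)$ proper rows into groups of $k$ rows whose supports partition the sites. Combine the rows of each group with the coefficients of a Hadamard matrix of order $k$, and multiply by $\sqrt{rM}$. This gives $k$ orthogonal sign vectors with the same span as the group. Different groups are orthogonal. So $V$ contains at least $(1-\eps-o(1))d$ orthogonal sign vectors, which is more than $P$ for large $N$.

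Take $P$ of them as patterns. Then $J$ is the projector onto a subspace of $V$, and $\sigma^TJ\sigma\le N-\dist(\sigma,V)^2$. Lemma~\ref{lem:moment} gives $\frac1N\log Z\le\frac\beta2+\Psi+o_\eps(1)$.

For general $N$, carry out the construction on $N_1=rkM=N-o(N)$ sites. Append $N-N_1$ columns of signs forming a matrix of norm $O(\sqrt N)$. This changes $|\xi\sigma|\le N$ by $o(N)$, uniformly in $\sigma$, and hence changes $\log Z$ by $o(N)$. Finally let $\eps\to0$.
\end{proof}

\subsection{The structure of near-minimizers}

From now on $\beta$ is large in terms of $\alpha$, and $K$ depends only on $\alpha$. Appendix~\ref{app} shows that $\Psi\le p+K\beta^2p^2$. If $n\le-e^{4\beta}N$, then $NP/|n|\le Np^2$. By \eqref{eq:min} and Theorem~\ref{thm:free}(i), for large $N$ the inequality
\begin{equation}\label{eq:near}
\frac1N\log Z(\xi)\le\frac\beta2+p+K\beta^2p^2
\end{equation}
holds with $\PP_n$-probability at least $1-(2/e)^{NP}$.

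The following lower bound penalizes both correlated patterns and large couplings. The penalty for a large coupling, $\beta^{5/2}p^2$, exceeds the error term in \eqref{eq:near}.

\begin{lemma}\label{lem:low}
Let $\xi$ be any pattern matrix and $\Delta=\|C-I\|_F^2/P$. Let $\mathcal M$ be a family of disjoint pairs $\{i,j\}$, $i\ne j$, with $|J_{ij}|\ge\beta^{-1/2}$. Then, uniformly in $\xi$ and $\mathcal M$,
\[
\frac1N\log Z\ge\frac\beta2+p-p^2+\frac\beta4\Delta+\beta^{5/2}p^2\frac{|\mathcal M|}N-o(1).
\]
\end{lemma}

\begin{proof}
Fix $\mu$, and call a pair in $\mathcal M$ \emph{active} if $J_{ij}\xi_i^\mu\xi_j^\mu>0$. Obtain a random $\sigma$ from $\xi^\mu$ by flipping each spin with probability $p$. The two spins of an active pair are both flipped with probability $\beta^2p^2$. Distinct active pairs and the remaining sites are independent. Then
\[
\E\,\sigma^TJ\sigma=(1-2p)^2\|\xi^\mu\|_J^2+4p(1-p)P+8(\beta^2-1)p^2\sum_{\rm active}|J_{ij}| .
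\]
The entropy of $\sigma$ is $Nh(1-2p)$ minus the mutual informations within the active pairs. In each mutual information, the outcome with two flips contributes $2\beta^2p^2\log\beta$. The outcomes with one flip contribute negatively, and the outcome with none contributes at most $4\beta^2p^2$. So each active pair increases the sum of the entropy and $\frac\beta2\E\,\sigma^TJ\sigma$ by at least
\[
4\sqrt\beta(\beta^2-1)p^2-\beta^2p^2(2\log\beta+4)\ge2\beta^{5/2}p^2 .
\]
By the Gibbs variational principle, this sum is a lower bound for $\log Z$.

Now average over $\mu$. Each pair is active for at least half of the patterns, by the definition of $J_{ij}$. Also $\frac1P\sum_\mu\|\xi^\mu\|_J^2=N(1+\Delta)$. The claim follows from $h(1-2p)\ge2\beta(1-\alpha)p+p-p^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(ii)]
The free energy estimate follows from \eqref{eq:min}, part (i), the bound on $\Psi$ and Lemma~\ref{lem:low}. If $\xi$ satisfies \eqref{eq:near}, then Lemma~\ref{lem:low} and \eqref{eq:basic} give, for large $N$,
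\begin{equation}\label{eq:rigid}
\Delta\le K\beta p^2,\qquad|\mathcal M|\le K\beta^{-1/2}N,\qquad Q\le(1+p)N .
\end{equation}
Finally, $1+\sum_{\nu:\nu\ne\mu}C_{\mu\nu}^2=\|\xi^\mu\|_J^2/N\le Q/N$ for every $\mu$.
\end{proof}

We record what the dynamics will need. A symmetric matrix $A$ and a sign vector $\chi$ form an \emph{$\eps$-admissible pair} if there is an orthogonal projector $\Pi$ with $\Pi\chi=\chi$ such that $B=\Pi-\alpha I$ satisfies
\begin{gather}
\|B\|_4^4\le\eps N,\qquad\|A-B\|_F^2\le\eps N,\qquad\|(A-B)\chi\|_1\le\eps N,\label{eq:adm1}\\
\|Ax\|_1\le\eps N+3\sqrt{N\|x\|_1}\qquad\text{for all }x\in[-1,1]^N.\label{eq:adm2}
\end{gather}

\begin{proposition}\label{prop:adm}
If $\xi$ satisfies \eqref{eq:near} and $N$ is large, then $(A,\xi^\mu)$ is $K\beta^{-1/2}$-admissible for every $\mu$.
\end{proposition}

\begin{proof}
Let $\Pi$ be a projector of rank $P$ whose range contains the patterns. Then $\|J-\Pi\|_F^2=P\Delta$ and $A-B=J-\Pi+(\alpha-\alpha_N)I$. This gives the second bound in \eqref{eq:adm1}.

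Choose $\mathcal M$ maximal, and let $S$ be the set of its sites. Then $|A_{ij}|<\beta^{-1/2}$ for $i,j\notin S$. Since $\|B\|\le1$, the rows and columns in $S$ contribute at most $2|S|$ to $\|B\|_4^4$. The entries with $|B_{ij}|\le2\beta^{-1/2}$ contribute at most $4N/\beta$. Every other entry satisfies $B_{ij}^4\le4(A-B)_{ij}^2$. With \eqref{eq:rigid}, this gives the first bound.

Next, $J\xi^\mu-\xi^\mu=\xi^Tz$, where $z$ is column $\mu$ of $C-I$. Hence $\|J\xi^\mu-\xi^\mu\|_1\le|z|\sqrt{NQ}\le\sqrt{2p}\,N$, which gives the third bound.

For $x\in[-1,1]^N$ put $y_i=\xi^1_i(1-|x_i|)$. Both $y+x$ and $y-x$ lie in $[-1,1]^N$, so $\|x\|_J^2+\|y\|_J^2\le Q$. Also $\|y\|_J^2\ge(\xi^1\cdot y)^2/N\ge N-2\|x\|_1$. Therefore $\|x\|_J^2\le pN+2\|x\|_1$, and \eqref{eq:adm2} follows from \eqref{eq:basic}.
\end{proof}

\section{Retrieval dynamics below saturation}\label{sec:dyn}

Theorem~\ref{thm:ret} rests on the following statement, in which the couplings are deterministic.

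\begin{proposition}\label{prop:univ}
Fix $\alpha,m_0\in(0,1)$. Let $(A,\chi)$ be a sequence of $\eps_N$-admissible pairs, with $N\to\infty$, $\eps_N\to0$ and $\beta=\beta_N\to\infty$. Run \eqref{eq:dyn} with $\chi$ in place of $\xi^\mu$. Then $\chi\cdot\sigma(t)/N\to\bar m_t$ in probability, for every fixed $t$.
\end{proposition}

Conjugating by $\diag(\chi)$, we may assume that $\chi=\one$. Then
\begin{equation}\label{eq:B}
\|B\|\le1,\qquad\|B\|_4^4=o(N),\qquad B\one=(1-\alpha)\one,\qquad B^2=(1-2\alpha)B+\gamma^2I .
\end{equation}
We realize the cue as $\sigma_i(0)=\sgn(w_i+a)$, with $w$ a standard Gaussian vector.

For a standard Gaussian vector $z$, write $z^\tau=\tau z+\sqrt{1-\tau^2}z'$, where $z'$ is an independent copy. We use the Gaussian covariance identity and the $L^4$ Poincar\'e inequality \cite{Chatterjee,Pisier}:
\begin{equation}\label{eq:gauss}
\operatorname{Cov}(f(z),g(z))=\int_0^1\E\big[\nabla f(z^\tau)\cdot\nabla g(z)\big]d\tau,\qquad
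\E(f-\E f)^4\le K\,\E|\nabla f|^4 .
\end{equation}

\paragraph{Alternating products.}
Call a sequence of random $N\times N$ matrices $M$ \emph{negligible} if $\|M\|\le K$ and $\E\|M\|_4^4=o(N)$. This class is stable under sums, transposition and multiplication by bounded diagonal matrices. It contains every sequence with $\|M\|\le K$ and $\E\|M\|_F^2=o(N)$.

\begin{lemma}\label{lem:words}
Fix $j\ge0$. Let $d^1(z),\dots,d^j(z)\in\R^N$ be $C^1$ functions of a standard Gaussian vector of any dimension. Suppose that $\E d^r=0$, $\|d^r\|_\infty\le K$ and $\|\nabla d^r\|\le K$. With $D_r=\diag(d^r)$, the matrix $L=BD_1B\cdots D_jB$ is negligible.
\end{lemma}

\begin{proof}
We use induction on $j$, the case $j=0$ being part of \eqref{eq:B}. For each $r$ write $L=L_rD_rR_r$. The factors $L_r$ and $R_r$ are shorter products of the same kind, so they are negligible. Differentiating gives
\[
|\nabla L_{il}|^2\le K\sum_r\big[(L_r\circ L_r)(R_r\circ R_r)\big]_{il}.
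\]
Since $\|R_r\circ R_r\|\le\|R_r\|^2$ and $\|L_r\circ L_r\|_F^2=\|L_r\|_4^4$, inequality \eqref{eq:gauss} yields
\[
\E\|L-\E L\|_4^4\le K\sum_r\E\|L_r\|_4^4=o(N).
\]

For the mean, write $R_1=M_rD_rR_r$ for $r\ge2$, where $M_r$ is negligible by induction. Apply the covariance identity to $d^1_i$ and $(R_1)_{il}$. With $\Gamma_r=\nabla d^1(z^\tau)\nabla d^r(z)^T$, we get
\[
\E L=B\sum_{r\ge2}\int_0^1\E\big[(M_r\circ\Gamma_r)R_r\big]d\tau .
\]
As $\Gamma_r$ has bounded norm, $\|\Gamma_r\|_4^4\le KN$. Cauchy--Schwarz gives $\E\|M_r\circ\Gamma_r\|_F^2=o(N)$. Hence $\|\E L\|_F^2=o(N)$, and $L$ is negligible.
\end{proof}

\paragraph{State evolution for a smooth update.}
Fix $k\ge1$. In this paragraph, run the recursion \eqref{eq:X}--\eqref{eq:H} with $\phi(x)=\tanh(kx)$ and the same $a$. It is again nondegenerate. Now $X_t,F_t,H_t$ are functions of the $G_s$ with bounded first and second derivatives. Applying these functions coordinatewise, define
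\[
g^0=w,\qquad f^s=F_s(g^0,\dots,g^s),\qquad g^{s+1}=\gamma^{-1}Bf^s,\qquad x^s=X_s(g^0,\dots,g^s).
\]
All these vectors are Lipschitz functions of $w$, with constants independent of $N$. By \eqref{eq:B},
\begin{equation}\label{eq:Bg}
Bg^s=\gamma f^{s-1}+(1-2\alpha)g^s\qquad(s\ge1).
\end{equation}
Comparing \eqref{eq:X} with \eqref{eq:H}, we obtain the exact identities
\begin{equation}\label{eq:exact}
Bx^t=H_t(g^0,\dots,g^{t+1}),\qquad x^{t+1}=\tanh(kBx^t).
\end{equation}

Say that random vectors $Y_1,\dots,Y_N$ converge \emph{sitewise} to a centered vector $Y$ if $\sum_i|\E Y_i|^2=o(N)$ and, outside a set of $o(N)$ sites, the law of $Y_i$ converges weakly to that of $Y$ uniformly in $i$. Below, the vectors $Y_i-\E Y_i$ are uniformly subgaussian, being Lipschitz functions of Gaussian variables. Sitewise convergence then implies $\frac1N\sum_i|\E\psi(Y_i)-\E\psi(Y)|\to0$ for continuous $\psi$ of at most quadratic growth. If $\psi$ has at most linear growth, the same holds with the absolute values squared.

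\begin{lemma}\label{lem:SE}
For every $t$ and $\rho\in[0,1]$, the vectors $Y_i=(g_i^s(w),g_i^s(w^\rho))_{s\le t}$ converge sitewise to a centered Gaussian vector $Y$. Each half of $Y$ has the law of $(G_0,\dots,G_t)$.
\end{lemma}

\begin{proof}
The case $t=0$ is immediate. Assume the statement at time $t$, for all $\rho$.

\emph{Step 1: Jacobians.} Fix $\rho$. Consider the diagonal matrices $D=\diag(\psi(Y_i))$, where $\psi$ is a fixed bounded $C^1$ function with bounded gradient. They form an algebra. Call $D$ \emph{centered} if $\E\psi(Y)=0$; in that case $\|\E D\|_F^2=o(N)$. A \emph{reduced word} is a product $BD_1B\cdots D_jB$ with $j\ge0$ and centered $D_r$. Lemma~\ref{lem:words}, applied to the matrices $D_r-\E D_r$, shows that reduced words are negligible.

For reduced words $L,L'$ and any $D$ in the algebra, we claim that
\begin{equation}\label{eq:LDL}
LDL'=cI+\text{negligible},
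\end{equation}
with $c$ independent of $N$. The centered part of $D$ gives a reduced word, so it suffices to treat $LL'$. Replace the middle factor $B^2$ by $(1-2\alpha)B+\gamma^2I$. The first term gives a multiple of a reduced word. The second gives $\gamma^2I$ if $L=L'=B$. If exactly one of $L,L'$ equals $B$, it gives the product of a reduced word and a diagonal matrix. Otherwise it gives a shorter expression of the form $LDL'$. The claim follows by induction on the length.

The chain rule gives
\[
\nabla g^{s+1}=\gamma^{-1}B\Big(\diag(\partial_0F_s)+\sum_{r=1}^s\diag(\partial_rF_s)\nabla g^r\Big).
\]
For $1\le r\le s$, Gaussian integration by parts gives $\E\,\partial_rF_s=\E F_sG_r=0$. Hence each of $\nabla g^1,\dots,\nabla g^{t+1}$ is a finite sum of terms $LD$ with $L$ reduced, while $\nabla g^0=I$. By \eqref{eq:LDL}, for $s,r\le t+1$,
\begin{equation}\label{eq:jac}
(\nabla g^s)(w)\,(\nabla g^r)(w^\rho)^T=\kappa_{sr}(\rho)I+\text{negligible}.
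\end{equation}
Here $\kappa_{s0}=0$ for $s\ge1$. The functions $\kappa_{sr}$ are bounded and measurable, being limits of expected normalized traces.

\emph{Step 2: Gaussian limit.} Extend $Y_i$ by the two coordinates at time $t+1$. Regard it as a function of $z=(w,w')$, where $w^\rho=\rho w+\sqrt{1-\rho^2}w'$. Let $Y_i^u$ and $Y_i^v$ be two of its coordinates. If they are in the same half, $\nabla Y_i^u(z^\tau)\cdot\nabla Y_i^v(z)$ has the law of the $(i,i)$ entry of \eqref{eq:jac} at correlation $\tau$. Otherwise it has the law of $\rho$ times that entry at correlation $\tau\rho$. By dominated convergence there are functions $\Sigma_{uv}(\tau)$, independent of $i$ and $N$, such that
\[
e_i:=\sum_{u,v}\int_0^1\E\big|\nabla Y^u_i(z^\tau)\cdot\nabla Y_i^v(z)-\Sigma_{uv}(\tau)\big|\,d\tau
\quad\text{satisfies}\quad\sum_ie_i=o(N).
\]
Put $\Sigma=\int_0^1\Sigma(\tau)d\tau$. By \eqref{eq:gauss}, $\operatorname{Cov}(Y_i)=\Sigma+O(e_i)$, so $\Sigma$ is symmetric and positive semidefinite. The same identity shows that the characteristic function $\varphi_i$ of $Y_i-\E Y_i$ satisfies
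\[
\nabla\varphi_i(\lambda)=-\Sigma\lambda\,\varphi_i(\lambda)+O(e_i|\lambda|).
\]
Integration along rays gives $\varphi_i(\lambda)=e^{-\lambda^T\Sigma\lambda/2}+O(e_i|\lambda|^2)$. Moreover $|\E g^{t+1}|^2\le\gamma^{-2}|\E f^t|^2=o(N)$, by the induction hypothesis and $\E F_t=0$. This proves sitewise convergence to a centered Gaussian vector with covariance $\Sigma$.

\emph{Step 3: covariance.} The limiting covariance of $g^{t+1}$ and $g^0$ is zero, because $\kappa_{t+1,0}=0$. For $1\le r\le t+1$, \eqref{eq:Bg} gives
\[
g^{t+1}\cdot g^r=f^t\cdot f^{r-1}+\gamma^{-1}(1-2\alpha)f^t\cdot g^r .
\]
If $r\le t$, the expectation divided by $N$ tends to zero, since $F_t$ is orthogonal to $F_{r-1}$ and $G_r$. The new Gaussian coordinate is therefore independent of the earlier ones in its half. It follows that $\E f^t\cdot g^{t+1}/N\to0$. The case $r=t+1$ then shows that its variance is $\E F_t^2=1$.
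\end{proof}

\paragraph{Removing the smoothing.}
We now mark the quantities of the smooth recursion with a superscript $(k)$.

\begin{proof}[Proof of Proposition~\ref{prop:univ}]
As $k\to\infty$, $X_t^{(k)}\to X_t$ and $H_t^{(k)}\to H_t$ in $L^2$. This follows by induction, since Gram--Schmidt is continuous at linearly independent families and $H_t$ has no atom at zero.

We prove by induction that $\|\sigma(t)-x^t\|_1/N\to0$ in probability as $N\to\infty$ and then $k\to\infty$. This is clear for $t=0$. Write
\[
x^t=\bar m^{(k)}_t\one+(\E x^t-\bar m_t^{(k)}\one)+(x^t-\E x^t).
\]
For fixed $k$, the image of each term under $A-B$ has expected $\ell^1$ norm $o(N)$. For the first term this is \eqref{eq:adm1}. The second lies in $[-2,2]^N$ and has $\ell^1$ norm $o(N)$ by Lemma~\ref{lem:SE}, so we use \eqref{eq:adm2} and $\|B\|\le1$. For the third, the Poincar\'e inequality bounds the covariance matrix of $x^t$ by $KI$, whence
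\[
\E|(A-B)(x^t-\E x^t)|^2\le K\|A-B\|_F^2=o(N).
\]
Applying \eqref{eq:adm2} also to $(\sigma(t)-x^t)/2$, we find that $\|A\sigma(t)-Bx^t\|_1/N\to0$ in the double limit.

Fix $\theta>0$. Since $\beta_N\to\infty$, the field $(A\sigma(t))_i+\zeta_i(t)/\beta_N$ is within $\theta$ of $(Bx^t)_i$ at all but a vanishing fraction of the sites. Where also $|(Bx^t)_i|>2\theta$, we have $|\sigma_i(t+1)-x_i^{t+1}|\le1-\tanh(2k\theta)$. By \eqref{eq:exact} and Lemma~\ref{lem:SE}, the expected fraction of sites with $|(Bx^t)_i|\le2\theta$ is asymptotically at most $\PP(|H_t|\le2\theta)$. Letting $\theta\to0$ completes the induction.

Finally, $\one\cdot x^t/N$ has mean $\bar m_t^{(k)}+o(1)$ and variance $O(1/N)$, and $\bar m_t^{(k)}\to\bar m_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ret}]
Proposition~\ref{prop:univ} holds along arbitrary sequences. So for each $t$ and $\theta>0$ there is $\eps>0$ such that $\langle|\chi\cdot\sigma(t)/N-\bar m_t|\rangle\le\theta$ for all $\eps$-admissible pairs with $N,\beta\ge1/\eps$. Part (i) now follows from \eqref{eq:near} and Proposition~\ref{prop:adm}. Part (ii) follows from the admissibility of the pseudo-inverse couplings, checked in Appendix~\ref{app}.

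For (iii), put $\delta_t=(1-\bar m_t)/2=\PP(X_t=-1)$ and suppose that $\delta_t\le1/4$. The constant term of \eqref{eq:H} is at least $(1-\alpha)/2$. The first sum is a centered Gaussian variable of variance at most $\gamma^2\operatorname{Var}X_t\le4(1-\alpha)\delta_t$.

Since $\gamma^2+(1-2\alpha)^2\le1$, the second sum has $L^2$ norm at most $c_t=(\sum_sc_{ts}^2)^{1/2}$. If $c_t>0$, then $G=\sum_sc_{ts}G_s/c_t$ is standard Gaussian, and H\"older's inequality gives
\[
c_t=\E X_tG=-2\,\E\big[G\,1_{\{X_t=-1\}}\big]\le3\delta_t^{3/4}.
\]
For $H_t$ to be negative, one of the two sums must exceed $(1-\alpha)/4$ in absolute value. Markov's inequality, with the fourth moment of the first sum and the second moment of the other, gives
\[
\delta_{t+1}\le K_0(1-\alpha)^{-2}\delta_t^{3/2}
\]
for an absolute constant $K_0\ge1$. If $\delta_0\le(1-\alpha)^4/(4K_0^2)$, then $\delta_{t+1}\le\delta_t/2$ for all $t$.
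\end{proof}

\section{Loss of memory at and beyond saturation}\label{sec:sat}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
Jensen's inequality gives $\log Z\ge N\log2+\beta P/2$ for every $\xi$. Conversely, take a Hadamard matrix of order $M\ge\max(N,P)$ with $M=\alpha N+o(N)$, and let $\xi$ be a $P\times N$ submatrix. Then $\|J\|\le M/N$ and $\log Z\le N\log2+\beta M/2$. The limit of the free energy follows from \eqref{eq:min}.

By \eqref{eq:min} again, it suffices to study the dynamics for deterministic sequences with $\log Z=N\log2+\beta P/2+o(N)$. For such a sequence, the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
\frac\beta2\E_\varrho\,\sigma^TA\sigma-D(\varrho\,\|\,\text{uniform})\le o(N),
\end{equation}
uniformly over all laws $\varrho$ on $\{-1,1\}^N$. First freeze the spins in a set $S$ at a maximizer of $Q(S)$, and leave the others uniform. This gives $Q(S)\le K|S|+o(N)$, so the sequence is tame.

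Next take $\sigma_S$ uniform. Given $\sigma_S$, let the other spins be independent with means $\theta\sgn(A\sigma_S)_i$. The relative entropy is at most $\theta^2N$. Since $A$ has zero diagonal and $A\succeq-\alpha_NI$, \eqref{eq:gibbs} yields
\[
\beta\theta\sum_{i\notin S}\E|(A\sigma_S)_i|\le K\theta^2N+o(N).
\]
Let $A_i$ be row $i$ of $A$, and average over a uniformly random subset $S$. By the inequalities of Jensen and Khintchine, the left side becomes at least $\beta\theta\sum_i|A_i|/8$. Letting $\theta\to0$ gives $\sum_i|A_i|=o(N)$.

For the set $S$ of Lemma~\ref{lem:tame}(b),
\[
\frac1P\sum_\mu\|A\xi^\mu_{S^c}\|_1\le\sqrt{\|J_{S^cS^c}\|/\alpha_N}\,\sum_i|A_i|=o(N).
\]
Together with Lemma~\ref{lem:tame}(a), this gives $\frac1P\sum_\mu\|A\xi^\mu\|_1=o(N)$.

Any $\sigma$ with independent spins satisfies $\E\|A\sigma\|_1\le\|A\,\E\sigma\|_1+\sum_i|A_i|$. Hence $\frac1P\sum_\mu\langle\|A\sigma^\mu(t)\|_1\rangle=o(N)$ for $t=0$. Given $\sigma^\mu(t)$, the spins of $\sigma^\mu(t+1)$ are independent with mean vector $\tanh(\beta A\sigma^\mu(t))$. If the bound holds at time $t$, this vector has $\ell^1$ norm $o(N)$ on average. So $m^\mu(t+1)\to0$ in the stated sense, and Lemma~\ref{lem:tame}(a) carries the bound to time $t+1$.
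\end{proof}

\section{Conclusions and outlooks}

Partial annealing of binary patterns produces orthogonal memories and zero-temperature error correction up to $\alpha_c=1$, provided that the negative replica number is a sufficiently large multiple of $N$. The recall curve is then the same as for the pseudo-inverse rule, although the couplings remain Hebbian. Two effects combine. The energy of the patterns forces them to be nearly orthogonal, and the free energy of pairs of thermal spin flips forces the couplings to be delocalized. For $|n|=o(N)$, the spectrum of the correlations and the finite-time recall of typical patterns are those of the quenched model.

Several questions remain. We have not described the crossover at $n=-\nu N$ with moderate $\nu$, and the factor $e^{4\beta}$ is not claimed to be optimal. We do not know whether the bound of Theorem~\ref{thm:free}(i) is exact; our lower bound matches it up to $O(\beta^2p^2)$ at low temperature. Finally, our retrieval theorem concerns random cues and takes the temperature to zero before the number of steps grows. It does not establish extensive energy barriers or stability for unbounded times at a fixed positive temperature.

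\appendix
\section{Computations of the low-temperature bound and of the pseudo-inverse couplings}\label{app}

\paragraph{The bound $\Psi\le p+K\beta^2p^2$.}
Put $\kappa=1-\alpha$. Inserting $\alpha\log\frac\alpha{1-w}\ge w-\kappa$ and minimizing over all $w>0$ gives $\mathcal S_\alpha(x)\ge\frac\kappa2\log(1+x)$. With $\delta=(1-m)/2\in[0,1/2]$, it suffices to bound
\[
\omega(\delta)=\min\{\log2,\ \delta\log(e/\delta)\}-\frac\kappa2\log\big(1+4\beta\delta(1-\delta)\big).
\]
For large $\beta$ we have $\omega\le0$ on $[\beta^{-2},1/2]$, because:
\begin{itemize}
\item on $[\beta^{-1/2},1/2]$ the subtracted term is at least $\frac\kappa4\log\beta\ge\log2$;
\item on $[\beta^{-1},\beta^{-1/2}]$ it is at least $\frac\kappa2\log3$, while the first term tends to zero;
\item on $[\beta^{-2},\beta^{-1}]$ it is at least $\kappa\beta\delta/2\ge\delta(1+2\log\beta)$.
\end{itemize}
For $\delta\le\beta^{-2}$, the inequality $\log(1+x)\ge x-x^2/2$ gives
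\[
\omega(\delta)\le\delta\log(ep/\delta)+6\beta^2\delta^2 .
\]
This is nonpositive if $\delta\ge e^7p$, and at most $p+6e^{14}\beta^2p^2$ otherwise.

\paragraph{Admissibility of the pseudo-inverse couplings.}
Let $\xi\sim\PP_0$ and $\alpha<1$, and let $v_1,\dots,v_N$ be the columns of $\xi$. For $i\ne j$ put $R=(\sum_{l\ne i,j}v_lv_l^T)^{-1}$. The least singular value of a Rademacher matrix with limiting aspect ratio $\alpha<1$ is at least $c\sqrt N$, except with exponentially small probability \cite{RV}. So with high probability $\|R\|\le K/N$ for all pairs. The Marchenko--Pastur law and interlacing then give $\tr R\to\alpha/(1-\alpha)$, uniformly over pairs.

By the Woodbury identity, the $\{i,j\}$ block of $\Pi=\xi^T(\xi\xi^T)^{-1}\xi$ is $M(I+M)^{-1}$, where $M=(v_l^TRv_{l'})_{l,l'\in\{i,j\}}$. The Hanson--Wright inequality and a union bound give $M\to\frac\alpha{1-\alpha}I$ in probability, uniformly over pairs. Hence $\max_{i,j}|B_{ij}|\to0$ in probability. Since $\|B\|_F^2\le N$, we get $\|B\|_4^4=o(N)$.

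The off-diagonal part $A$ of $\Pi$ satisfies $\|A\|\le1$ and $\|A-B\|\to0$. Thus, for every $\eps>0$, with high probability $(A,\xi^\mu)$ is $\eps$-admissible for all $\mu$.

\end{document}
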